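# Exponential Lower Bound for the Sphere Method for LP on Polytopes With the Fewest Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sphere method (SM) minimizes $cx$ over a polytope $K=\{x\in R^n: Ax\ge b\}$ with $m$ constraints by alternating centering steps and descent steps. Murty [12] claimed that a version with exact centering ends in $O(m)$ iterations. We show that, with the three descent steps specified there and a suitable starting point, it can take exponentially many, even when $K$ has the least number of vertices possible for a simple polytope. For each $k\ge 2$ we construct an example with $n=2k+2$, $m=3k+2$ and only $2k^2+k+2$ vertices that takes more than $2^{k-2}$ iterations. So this method can be exponentially slower than the simplex method on $K$ under every pivot rule.

Polytopes with the fewest vertices also attain the order of the worst case over all generic LPs. For a small step tolerance, this order is $\Theta(m^{\lfloor (m-n)/2\rfloor})$ for fixed $m-n\ge2$, and $\Theta(m^{\lceil n/2\rceil})$ for fixed $n\ge4$. For $n=3$, under the same assumptions, the claimed bound holds up to a logarithmic factor that depends on the data.

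*Key words:* Linear program (LP), sphere method, path of centers, lower bounds, simple polytopes, shadows.

## 1. Introduction

We study the LP

$$\text{Minimize } z=cx \quad\text{subject to } Ax\ge b \tag{1}$$

with $m$ constraints and $n$ variables. The vector $c$ and the rows $A_{i.}$ have Euclidean length 1. The feasible set $K$ is bounded and has interior points.

The SM of Murty [10], developed by Murty and Oskoorouchi [13], finds a largest ball in $K$ centered on an objective plane, and takes descent steps from its center. We give lower bounds for the version analyzed in [12].

The examples start from a polygon whose sides all touch one circle. Its inradius is a nonsmooth function of the positions of the sides. Small displacements of the sides can therefore encode a second LP. The SM follows that hidden LP, although the displacements are too small to change the vertex structure of $K$.

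## 2. Notation

1. $t_{min},t_{max}$ are the extreme values of $cx$ on $K$, and $H(t)=\{x:cx=t\}$.
2. $F_i=\{x\in K: A_{i.}x=b_i\}$.
3. $(x[t],\delta[t])$ is an optimum solution of the centering problem
$$\text{Maximize }\delta\quad\text{subject to } A_{i.}x-\delta\ge b_i\ (i=1,\dots,m),\quad cx=t. \tag{2}$$
The curve $x[t]$ is the **path of centers**. The inequalities tight at $(x[t],\delta[t])$ are the **touching constraints**.
4. The function $\delta[t]$ is concave and piecewise linear, and $t^*$ maximizes it. A **breakpoint** is a value in $(t_{min},t_{max})$ where its slope changes.
5. The LP is **generic** if any $n$ of the vectors $A_{1.},\dots,A_{m.},c$ are independent, no $n+1$ of the equations $A_{i.}x=b_i$ have a common solution, and no $n+2$ of the equations $A_{i.}x-\delta=b_i$ have one. Generic data are dense.
6. By Barnette's theorem [4], a simple $n$-polytope with $m$ facets has at least $(m-n)(n-1)+2$ vertices. We call it **minimal** if equality holds.
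7. A **shadow** of a polytope is its image under a linear map onto $R^2$.

Generic LPs satisfy the uniqueness and nondegeneracy assumptions of [12]. Indeed, a dual optimum of (2) gives a dependence $\pi A=\mu c$ with $0\ne\pi\ge0$. So at least $n$ of the $\pi_i$ are positive, and their rows determine $x[t]$. By uniqueness, the breakpoints are exactly the values in $(t_{min},t_{max})$ at which $(x[t],\delta[t])$ is a vertex of the polyhedron defined by the inequalities of (2).

## 3. Earlier Work, and the Question Studied Here

Murty [10] claimed that there are $O(m)$ breakpoints. As reported in [12], Mirzaian found an error in the proof, and whether their number is polynomial became open problem 2 on page 441 of [11]. Paper [12] then argued that the SM visits only $O(m)$ of them. For $t<t^*$, the argument is that each iteration passes below an entire facet of $K$.

That argument has a gap. Case 2 in Section 7 of [12] asserts a decrease of $\delta[t]/\mu$ in one step, where $\mu>0$ is the left slope of $\delta[t]$. It applies a bound on Euclidean step length to a direction that is not a unit vector. In fact concavity gives $t-\delta[t]/\mu\le t_{min}$, so no step to an interior point achieves this decrease.

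One could still hope that the SM passes the vertices of $K$ at a reasonable rate, and so is fast when there are few of them. Every simplex pivot rule has this property on a nondegenerate LP. So does the interior point method of Allamigeon et al. [1, Theorem 1.6]. We show that the SM does not: it is exponential on minimal polytopes (Theorem 5). These polytopes attain the order of its worst case when $m-n$ or $n\ge4$ is fixed (Theorems 6 and 7). In dimension three the hope is justified (Theorem 8).

We use three known results.

- **(F1)** For fixed $d$, a $d$-polytope with at most $p$ facets has $O(p^{\lfloor d/2\rfloor})$ vertices (McMullen [7]).
- **(F2)** For each $k\ge2$, some $k$-polytope with $2k$ facets has a shadow with $2^k$ vertices (Goldfarb [6]; see also [5]).
- **(F3)** For fixed $k\ge 2$, there are $k$-polytopes with at most $p$ facets having shadows with $\Omega(p^{\lfloor k/2\rfloor})$ vertices (Amenta and Ziegler [2]).

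The closest earlier lower bounds are those of Murty [9] for general parametric LP, and of Morin, Prabhu and Zhang [8] for the related gravitational method. Neither treats the SM. Minimal polytopes were used as hard inputs for incremental vertex enumeration by Avis, Bremner and Seidel [3], whose dwarfed cubes are a precedent for the kind of result sought here.

## 4. The Version of SM, and Additional Steps Allowed

**Centering step.** An iteration begins at an interior point with objective value $\bar t$. Its **center** is $x[t]$, where $t$ is the largest breakpoint not above $\bar t$. If there is none, the method ends at $x[t_{min}]$.

**Descent steps.** From the center, the method steps in the three directions specified in [12]:

- **(D1)** $-c^T$;
- **(D2)** $x[t-\varepsilon]-x[t]$, the direction of the path of centers;
- **(D3)** the current center minus the previous center, if there is one.

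Each step stops at distance $\varepsilon$ before its ray leaves $K$. The output with the least objective value begins the next iteration.

**Additional steps.** Paper [12] mentions further steps without listing them. We allow two optional families. Let $C$ be the convex cone generated by $-c^T$ and its projections $-c^T+(A_{i.}c^T)A_{i.}^T$, $i=1,\dots,m$.

- **(E1)** Any finite sequence of steps within $K$, with directions in $C$. It may start anywhere in the current insphere, or at the output of another step. This covers gradient projection steps of the kind used in [13].
- **(E2)** A step from the current center, in the direction of the current center minus any earlier center.

Our lower bounds hold for every tolerance $0<\varepsilon\le1$. In upper bounds we assume that $\varepsilon$ is **small**. This means that at each breakpoint $t$ it is at most $\delta[t]/2$, and less than the distance to the next lower breakpoint (or to $t_{min}$). Then (D1) gives strict descent, so different iterations use different breakpoints.

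## 5. How to Build an LP From a Model

Take a parametric LP in $n+1$ variables $w$. It has a linear objective to be maximized, linear inequalities, and one equation $\tau(w)=\theta$ with $\tau$ affine. A **regular path** is a sequence of feasible points $w^0,\dots,w^N$, with $\theta_i=\tau(w^i)$ strictly decreasing, such that:

- **(R1)** exactly $n+1$ inequalities are tight at each $w^i$, and they are independent;
- **(R2)** $w^i$ and $w^{i+1}$ have $n$ tight inequalities in common;
- **(R3)** each point of the segment joining them is the unique optimum for its value of $\theta$.

**Models.** Put $p=n-2$. For $u\in R^p$ write $u_0=1-u_1-\dots-u_p$, and let $\Sigma$ be the simplex $u_0,\dots,u_p\ge0$. A **model** is a parametric LP in $(u,y,\rho)\in R^p\times R^2\times R$ of the form

$$\begin{aligned}\text{Maximize}\quad&\rho\\ \text{subject to}\quad&a_jy+\rho\le f_j(u),\quad j=1,\dots,q,\\ &u_i\ge0,\quad i=0,\dots,p,\\ &\tau(u)=\theta.\end{aligned}\tag{3}$$

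Here the $a_j$ are distinct unit vectors that positively span $R^2$, and the $f_j$ are affine. There are $m=p+q+1$ inequalities.

**Itineraries.** Let $w^i=(u^i,y^i,\rho^i)$ be a regular path of (3). For $i<j$, consider the point with $\tau=\theta$ on the line through $u^i$ and $u^j$. We say that line $(i,j)$ is **blocked** at $\theta$ if one of $u_1,\dots,u_p$ is negative at this point. It is **free** at $\theta$ if the point is interior to $\Sigma$.

A set $J$ of indices is an **itinerary** if any two consecutive members $i<i'$ satisfy:

- **(I1)** $i'=i+2$, or line $(i,i+1)$ is free at some $\theta<\theta_{i'-1}$;
- **(I2)** line $(i,i+1)$ is blocked at $\theta_{i'}$;
- **(I3)** if $i$ has a predecessor $j$ in $J$, line $(j,i)$ is blocked at $\theta_{i'}$.

It is **strong** if (I3) holds for every $j<i$ in $J$.

**The LP.** The polygon $G=\{Y\in R^2:a_jY\le1,\ j=1,\dots,q\}$ has $q$ sides, all tangent to the unit circle. Let $a_0$ be the unit vector pointing to a vertex of $G$ farthest from the origin. Choose $\gamma>0$ so that the line $a_0Y=1+\gamma$ strictly separates this vertex from the others. Choose a unit vector $g$ different from $\pm a_0,\dots,\pm a_q$.

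For large $D$, write the points of Euclidean space $R^n$ as $x=(D^2u,y)$, and impose

$$\begin{aligned}u_i&\ge0, &&i=1,\dots,p,\\ a_jy&\le D+f_j(u), &&j=1,\dots,q,\\ a_0y&\le D+\gamma Du_0.\end{aligned}\tag{4}$$

Take $c=(\nabla\tau,g)/\beta$, where $\beta=\|(\nabla\tau,g)\|$. Normalize the rows of (4) as inequalities in $x$. Then change each entry of $A,b,c$ by at most $D^{-3}$, keeping unit lengths, to make the LP generic. Call the result LP$(D)$.

The **level** of a point $x$ is $\tau(0)+\beta\,cx/D^2$, a rescaled objective value. As a function of $(u,y)$, its coefficients tend to those of $\tau(u)$ as $D\to\infty$.

## 6. Results

**Theorem 1:** (a) A regular path persists under sufficiently small changes of all coefficients. Its tight sets stay the same and its points move continuously.

(b) If a path is regular for the lexicographic maximization of linear functions $(\phi_1,\dots,\phi_h)$, it is regular for the objective $\sum_l\eta^l\phi_l$ for all small $\eta>0$.

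**Proof:** By (R1), each $w^i$ solves a nonsingular system and satisfies the other inequalities strictly. So (R1), (R2) and the order of the $\theta_i$ persist.

On a segment, the $n$ common tight rows and the row of $\tau$ are independent, because $\tau$ varies along the segment. For fixed $\theta$, these inequalities define a simplicial cone containing the feasible set. Its apex lies on the segment, and its $n$ edge directions do not depend on $\theta$. At an interior point of the segment no other inequality is tight.

Hence (R3) holds exactly when the objective strictly decreases along these $n$ directions. This is an open condition, which proves (a). A lexicographic decrease along finitely many directions gives a decrease of $\sum_l\eta^l\phi_l$ for small $\eta$, which proves (b). $\square$

**Theorem 2:** Fix a model with a regular path. For all large $D$, LP$(D)$ has the following properties.

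(a) $K$ is a minimal polytope with $m$ facets, and $\|y\|=O(D)$ on $K$.

(b) There are consecutive breakpoints $t_0>\dots>t_N$ with $\delta[t_i]=D+O(1)$. As $D\to\infty$, the coordinates $(u,y)$ of $x[t_i]$ tend to $(u^i,y^i)$.

(c) If two points of $K$ differ by a vector in $C$, their levels differ by $O(1/D)$.

**Proof:** The final perturbation of size $D^{-3}$ affects none of the limits below, so we omit it from the formulas.

(a) In the coordinates $(u,Y)$ with $Y=y/D$, system (4) tends to

$$u_1,\dots,u_p\ge0,\qquad Y\in G,\qquad \gamma(u_1+\dots+u_p)\le 1+\gamma-a_0Y .$$

This polytope $W$ is an iterated wedge over the $(q+1)$-gon $G'=G\cap\{a_0Y\le1+\gamma\}$. Its fiber over $Y$ is a $p$-simplex, which shrinks to a point over the new side of $G'$. The vertices of the fiber depend affinely on $Y$, so all vertices of $W$ lie over vertices of $G'$.

There are $p+1$ vertices over each of the $q-1$ old vertices of $G'$, and one over each of the two new ones. The total is

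$$(q-1)(p+1)+2=(m-n)(n-1)+2 .$$

Exactly $p+2=n$ inequalities are tight at each vertex, and each inequality is tight at some vertex. So $W$ is minimal with $m$ facets. Small changes in the facet inequalities of a simple polytope preserve its combinatorial type and move its vertices only slightly. This proves (a).

(b) As inequalities in $x$, the rows of (4) containing $a_1,\dots,a_q$ have norms $\nu_j=1+O(D^{-4})$. The last row has norm $\nu_0=1+O(D^{-2})$. With $\delta=D+\rho$, the inequalities of (2) become

$$\begin{aligned}u_i&\ge 1/D+\rho/D^2, &&i=1,\dots,p,\\ a_jy+\nu_j\rho&\le f_j(u)-D(\nu_j-1), &&j=1,\dots,q,\\ u_0&\ge \frac{a_0y+\nu_0\rho}{\gamma D}+\frac{\nu_0-1}{\gamma}.\end{aligned}$$

The equation $cx=t$ fixes the level. All coefficients tend to those of (3), so Theorem 1 gives a regular path of (2). Its points correspond to consecutive breakpoints, by Section 2.

(c) Let $d$ be one of the listed generators of $C$, and $d_y$ its last two coordinates. Then $\|d\|\le1$. For $d=-c^T$, and for the projections belonging to $u_i\ge0$, the number $-gd_y$ tends to $1/\beta$. For the row containing $a_j$, $0\le j\le q$, the unit normal tends to $(0,-a_j)$. In that case $-gd_y$ tends to $(1-(g\cdot a_j)^2)/\beta>0$.

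So there is a constant $\kappa>0$ such that $-gd_y\ge\kappa\|d\|$ for all generators when $D$ is large. By the triangle inequality this holds on all of $C$. If $d\in C$ joins two points of $K$, part (a) gives $\|d\|=O(D)$. The change in level is then $O(1/D)$. $\square$

**Theorem 3:** Suppose a model has a regular path with an itinerary $J$. For large $D$, the SM on LP$(D)$ takes at least $|J|$ iterations from a suitable interior point. This remains true with steps (E1). If $J$ is strong, it remains true with both (E1) and (E2).

**Proof:** Start at $x[t]$, with $t$ slightly above $t_{\min J}$. We show by induction that the successive centers are $x[t_i]$, $i\in J$. Let $i<i'$ be consecutive in $J$, and let $x[t_i]$ be the current center.

*The iteration goes below $t_{i'-1}$.* The gap $t_i-t_{i+1}$ has order $D^2$, so the ray of (D2) passes through $x[t_{i+1}]$. That point is at distance $D+O(1)$ from the boundary, so the step ends beyond it. This suffices if $i'=i+2$.

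Otherwise take $\theta$ from (I1). At level $\theta$ on the ray, $y$ stays bounded and $u$ tends to an interior point of $\Sigma$. By (4), this point lies in $K$ at distance at least $D/2$ from the boundary. Again the step ends beyond it, and so below $t_{i'-1}$.

*The iteration stays above $t_{i'}$.* The lines in (I2) and (I3) are also blocked at some fixed $\theta'$ with $\theta_{i'}<\theta'<\theta_i$. By Theorem 2(b), the rays of (D2) and (D3) are outside $K$ at level $\theta'$ when $D$ is large. So their outputs have levels above $\theta'$. If $J$ is strong, the same applies to (E2).

All points of the current insphere have level $\theta_i+o(1)$. By Theorem 2(c), step (D1) or any sequence (E1) lowers a level by only $O(1/D)$. So every output has objective value above $t_{i'}$.

The best output thus has value in $(t_{i'},t_{i'-1})$, and the next center is $x[t_{i'}]$. Only finitely many conditions on $D$ were used. $\square$

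**Discussion 1:** Add the same multiple $\lambda\tau(u)$ to every $f_j$. This adds $\lambda\theta$ to the optimum value of (3), and leaves the points $(u^i,y^i)$ unchanged. For large $|\lambda|$, the radius is strictly monotone along the path, in a direction determined by the sign of $\lambda$. So the iterations in Theorem 3 can all be placed on either side of $t^*$. The lower bounds below therefore apply separately to both ranges treated in [12].

## 7. Analysis of the Number of Iterations

### Case 1: Bounds in terms of $k=m-n$

**Theorem 4:** Let $k\ge2$. Suppose a $k$-polytope with at most $p$ facets has a shadow with $M$ vertices. Then there is a generic LP with $n=p+2$, $m=n+k$ and $K$ minimal, on which the SM takes more than $M/4$ iterations from a suitable interior point. Steps (E1) and (E2) are allowed.

**Proof:** We first turn the shadow into a path in a simplex, and then express that path by a model.

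*The path.* After an affine change of coordinates, the given polytope is $Q=\{\pi:\pi v_i\le1,\ i=1,\dots,p\}$, possibly with redundant inequalities. The shadow is its projection on the first two coordinates. A sufficiently small perturbation of the $v_i$ cannot reduce the number of vertices of the shadow. So we may assume that their entries are algebraically independent.

Let $V$ be the matrix with columns $v_i$. The polar of the shadow is the section $S$ of $\operatorname{conv}\{v_i\}$ by the plane $R^2\times\{0\}$. It has at least $M$ vertices. It is the image under $u\mapsto(V_{1.}u,V_{2.}u)$ of

$$P=\{u\in\Sigma:\ u_0=0,\ V_{l.}u=0\text{ for }l=3,\dots,k\}.$$

By general position, each facet of $\operatorname{conv}\{v_i\}$ contains exactly $k$ of the $v_i$. The plane misses all faces with at most $k-2$ vertices, and meets each face with $k-1$ vertices in at most one point. Hence each boundary point of $S$ has a unique preimage in $P$. This preimage has $k-1$ positive coordinates at a vertex of $S$, and $k$ inside an edge.

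Also by general position, no edge of $S$ is vertical. After a reflection if necessary, its upper boundary has $N\ge M/2$ edges. Let $u^0,\dots,u^N$ be the preimages of its vertices, in decreasing order of $\tau(u)=V_{1.}u$. Each point on the polygonal path through them uniquely maximizes $V_{2.}u$ over $P$ for its value of $\tau$.

*The model.* Put $q=k+1$, and let the $a_j$ be the unit normals of a regular $q$-gon. The vectors $\zeta\in R^q$ with $\sum_j\zeta_j=0$ and $\sum_j\zeta_ja_j=0$ form a space of dimension $k-2$. Let $\zeta^3,\dots,\zeta^k$ be a basis, and set

$$f_j(u)=\eta V_{2.}u-u_0+\sum_{l=3}^k\zeta^l_j\,V_{l.}u .$$

Substitute $\rho'=\rho-\eta V_{2.}u$. The slacks of the first $q$ inequalities of (3) are

$$\sigma_j=-u_0-\rho'-a_jy+\sum_{l=3}^k\zeta^l_j\,V_{l.}u ,$$

which do not involve $\eta$. Averaging over $j$ gives

$$\rho'=-u_0-\frac1q\sum_j\sigma_j\le0 .$$

Equality requires $u_0=0$ and $\sum_l(V_{l.}u)\zeta^l=(a_jy)_{j=1}^q$. The two sides of this last equation are orthogonal, so both vanish. Thus the face $\rho'=0$ consists exactly of the points with $u\in P$ and $y=0$.

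It follows that the path through the points $(u,y,\rho')=(u^i,0,0)$ is uniquely optimal for the lexicographic objective $(\rho',V_{2.}u)$. These points are vertices of the feasible polyhedron. The number of tight inequalities at each is

$$q+1+(p-k+1)=n+1,$$

and it is $n$ inside each segment. So the path is regular. By Theorem 1(b), it is regular for $\rho=\rho'+\eta V_{2.}u$ when $\eta>0$ is small.

*The itinerary.* For $i<j$, the supports of $u^i$ and $u^j$ are different sets of the same size. Some coordinate is therefore positive at $u^i$ and zero at $u^j$. So line $(i,j)$ is blocked at every $\theta<\theta_j$, and the even indices form a strong itinerary. It has $\lfloor N/2\rfloor+1>M/4$ members. Finally $m=p+q+1=n+k$, and Theorems 2 and 3 apply. $\square$

**Theorem 5:** For each $k\ge2$ there is a generic LP with $n=2k+2$ and $m=3k+2$, whose polytope is minimal with $2k^2+k+2$ vertices, and on which the SM takes more than $2^{k-2}$ iterations from a suitable interior point. Steps (E1) and (E2) are allowed.

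**Proof:** Apply Theorem 4 to the polytope in (F2). $\square$

On this LP, the simplex method needs at most $2k^2+k+1$ pivots from any vertex of $K$, whatever improving edges it chooses. The example also answers open problem 2 of [11] in the negative, even for minimal polytopes.

**Theorem 6:** Fix $k=m-n\ge2$. Over all generic LPs, starting points and small tolerances, the largest number of iterations is $\Theta(m^{\lfloor k/2\rfloor})$. This order is attained on minimal polytopes, also with steps (E1) and (E2).

**Proof:** The lower bound follows from Theorem 4 and (F3). For the upper bound, duality gives

$$\delta[t]=\min\Big\{\mu t-\pi b:\ \pi A=\mu c,\ \sum_i\pi_i=1,\ \pi\ge0\Big\}.$$

Since $K$ is bounded, $A$ has rank $n$ and its rows have a positive dependence. So these $n+1$ equations in $m+1$ variables are independent. The dual feasible set is therefore a polytope of dimension at most $k$, with at most $m$ facets, and it does not depend on $t$. Different linear pieces of $\delta[t]$ come from different vertices of it. Now apply (F1). $\square$

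Thus the $O(m)$ bound is correct and best possible for $m-n=2,3$, and false for each fixed $m-n\ge4$.

### Case 2: The dimension $n\ge4$ is fixed

Here the hidden LP composes sawtooth functions. Multiplying the number of pieces by composition is a familiar device (see Telgarsky [14]), and is closely related to the deformed products of [2].

**Theorem 7:** Fix $n\ge4$. Over all generic LPs, starting points and small tolerances, the largest number of iterations is $\Theta(m^{\lceil n/2\rceil})$. This order is attained on minimal polytopes, also with steps (E1).

**Proof:** Breakpoints give distinct vertices of the $(n+1)$-polytope defined by $\delta\ge0$ and the inequalities of (2). So (F1) gives the upper bound. For the lower bound put $h=\lceil n/2\rceil$, and let $r\ge9$ be odd.

**7.1: Blocks.** Let $\psi$ be continuous and piecewise linear on $[0,1]$, with its end pieces extended linearly. Write $\psi=\psi^+-\psi^-$ with $\psi^\pm$ convex and piecewise linear. The function $\psi^+$ takes the kinks where the slope of $\psi$ increases, and $\psi^-$ takes the others.

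A *block* for $\psi$, with input $\xi_{l-1}$, has two new variables $s_l,\xi_l$ and the constraints

$$s_l+\xi_l\ge2\psi^+(\xi_{l-1}),\qquad s_l-\xi_l\ge2\psi^-(\xi_{l-1}).$$

Written as linear inequalities, these number one more than the pieces of $\psi$. For a given input, minimizing $s_l$ forces $\xi_l=\psi(\xi_{l-1})$. Two inequalities are then tight, or three if the input is a kink.

For convex $\psi$, a *half block* has one new variable $s_l$ and the constraint $s_l\ge\psi(\xi_{l-1})$. At the minimum one inequality is tight, or two at a kink.

**7.2: The hidden LP.** Start with a variable $\xi_0$, and put $\tau=-\xi_0$. For $l=1,\dots,h-1$ use a block for the sawtooth $\Lambda(\xi)=\operatorname{dist}(r\xi,2\mathbb Z)$ on $[0,1]$. Finish as follows.

- If $n$ is even, use a block for the function that interpolates the periodic sequence $9,1,3,1,9,1,3,1,\dots$ at the points $j/(2r)$, $j=0,\dots,2r$. Put $L=2r^h$.
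- If $n$ is odd, use a half block for the function that interpolates $3^{-j}$ at the points $j/r$, $j=0,\dots,r$. Put $L=r^h$.

There are $n+1$ variables and $O(r)$ inequalities. For fixed $\xi_0\in(0,1)$, minimize $(s_1,\dots,s_h)$ lexicographically. The optimum is unique, and has $\xi_l=\operatorname{dist}(r^l\xi_0,2\mathbb Z)$ for $l<h$. Call $L\xi_0$ the *time*.

Some input is a kink exactly when the time is an integer. Only one input can be a kink at once, because $\Lambda$ maps its kinks, and the points 0 and 1, into $\{0,1\}$. So $n+1$ inequalities are tight at integer times, and $n$ at other times.

At an integer time the tight equations determine all variables. The extra equation fixes one input, and the earlier blocks make that input a nonconstant affine function of $\xi_0$. So the optima at times $1,\dots,L-1$ form a regular path, which we index by time. By Theorem 1(b), we may replace the objective by the minimization of $\sum_l\eta^ls_l$.

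**7.3: The itinerary for even $n$.** Define

$$\omega_1=\xi_h,\qquad\omega_2=10+\xi_0-\xi_h .$$

Both are positive on the path. At times $0,1,2,3$ modulo 4, the variable $\xi_h$ equals $9,1,3,1$. Let $J$ consist of the even times.

Extrapolate from $i\in J$ to time $i+2$. Line $(i,i+1)$ gives $\xi_h=-7$ or $-1$. Line $(i-2,i)$ gives $\xi_h=-3$ or $15$. In every case $\omega_1$ or $\omega_2$ is negative.

**7.4: The itinerary for odd $n$.** Write $j=r\xi_{h-1}$. At integer time $i$ we have $j=\operatorname{dist}(i,2r\mathbb Z)$ and $s_h=3^{-j}$. Define

$$\omega_1=s_h,\qquad \omega_2=j+\tfrac12 .$$

Both are positive on the path. Let $J$ consist of the times congruent to $1,3,\dots,r$ modulo $2r$. Consider $i\in J$ with successor $i'$.

- If $j<r$, then $i'=i+2$. At that time line $(i,i+1)$ has $s_h=-3^{-j-1}<0$.
- If $j=r$, then $i'=i+r+1$. At that time line $(i,i+1)$ has $\omega_2=-1/2$. At time $i+r+1/4$ it has $\omega_1>0$ and $\omega_2=1/4$. Mark this point.
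- If $j\ge3$, the predecessor of $i$ is $i-2$. Line $(i-2,i)$ has $s_h<0$ at all times from $i+2$ on.
- If $j=1$, the predecessor, if any, is $i-r-1$. At time $i+2$ line $(i-r-1,i)$ has $\omega_2=\frac32-\frac{2(r-1)}{r+1}$. This is negative because $r\ge9$.

**7.5: The simplex.** Set aside $s_1,s_2,\xi_1$. There remain $p=n-2$ variables, and $\tau,\omega_1,\omega_2$ depend only on these. This is where $n\ge4$ is used.

The functions $\omega_1,\omega_2$ have independent linear parts. Complete them to affine coordinates $\omega_1,\dots,\omega_p$, adding constants to the new ones so that all are positive on the path and at the marked points. Let $u$ be a positive multiple of $\omega$, small enough that all these points are interior to $\Sigma$.

Add the constraints $u\in\Sigma$, which are slack on the path. By 7.3 and 7.4, $J$ satisfies (I1)–(I3). In both cases $|J|=\Omega(r^h)$.

**7.6: The polygon.** Replace $s_1,s_2$ by

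$$z_1=-\sum_{l\ne2}\eta^ls_l,\qquad z_2=-\eta^2s_2 .$$

The objective is now to maximize $\rho=z_1+z_2$. Each $s_l$ originally occurs only in its own block. So every inequality from 7.2 has the form

$$\alpha_1z_1+\alpha_2z_2+\alpha_3\xi_1\le f(u),\qquad \alpha_1,\alpha_2\ge0,\quad\alpha_1\alpha_2=0,$$

with $f$ affine.

Perturb each of these slightly, so that $\alpha_3\neq0$ and exactly one of $\alpha_1,\alpha_2$ is positive. For a common small $\lambda>0$, raise the zero coefficient to satisfy

$$4\alpha_1\alpha_2=\lambda^2\alpha_3^2 .$$

Then multiply $\alpha_1$ and divide $\alpha_2$ by a number near 1, chosen separately in each inequality so that the ratios $\alpha_1/\alpha_2$ are distinct. All these changes can be arbitrarily small. The regular path persists by Theorem 1, and so do the open conditions (I1)–(I3).

In the variables $y=(z_1-z_2,\ 2\xi_1/\lambda)$, the inequality reads

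$$ay+\rho\le\frac{2f(u)}{\alpha_1+\alpha_2},\qquad a=\frac{(\alpha_1-\alpha_2,\ \lambda\alpha_3)}{\alpha_1+\alpha_2}.$$

These vectors $a$ are distinct unit vectors. Add three new unit vectors that positively span the plane, with constant right hand sides so large that their inequalities are slack on the path.

We now have a model with $O(r)$ inequalities. Given a large $m$, choose $r=\Theta(m)$ so that there are at most $m$, and add more slack inequalities of the same kind to reach $m$. Theorems 2 and 3 finish the proof. $\square$

### Case 3: The dimension is $n=3$

In this dimension the vertices of $K$ do control the progress of the method.

**Theorem 8:** Let $n=3$, let the LP be generic, and let $\varepsilon$ be small. Suppose one center has value $t$ and the next has value $t-\Delta$. Then some vertex $v$ of $K$ satisfies $|cv-t|\le16\Delta$.

Consequently, if $\delta_0$ is the smallest radius at a breakpoint used in the run, the number of iterations is

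$$O\Big(m\log\frac{t_{max}-t_{min}}{\delta_0}\Big).$$

**Proof:** Write $\delta=\delta[t]$. Step (D1) gives $\Delta\ge\delta-\varepsilon\ge\delta/2\ge\varepsilon$.

Let $\ell(\theta)$ and $\varrho(\theta)$ be the affine functions that agree with $x[\theta]$ and $\delta[\theta]$ just below $t$. Number the touching constraints there 1, 2, 3. When $\varrho(\theta)\ge0$, let $B_\theta$ be the ball with center $\ell(\theta)$ and radius $\varrho(\theta)$.

The ray of (D2) leaves $K$ at a value at least $t-\Delta-\varepsilon\ge t-2\Delta$. Let $\sigma(\theta)$ be the slack at $\ell(\theta)$ of a constraint through which it leaves. This function is affine, vanishes at the exit, and has $\sigma(t)\ge\delta$. Hence

$$\sigma(\theta)<-2\delta\quad\text{for }\theta<t-6\Delta. \tag{5}$$

Suppose no vertex has its value in $I=[t-16\Delta,t+16\Delta]$. Then $I\subset(t_{min},t_{max})$, and concavity gives $\varrho(\theta)\ge\delta[\theta]>0$ on $I$. As $\varrho(t)=\delta$, it follows that $\varrho<2\delta$ on $I$, and that the slope of $\varrho$ has absolute value less than $1/8$.

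Each of $F_1,F_2,F_3$ contains a touching point with value within $\delta\le2\Delta$ of $t$. Having no vertex with value in $I$, it meets $H(\theta)$ for every $\theta\in I$. In particular, the convex set $Z=K\cap H(t')$, where $t'=t-11\Delta$, meets all three.

Constraints 1, 2, 3 define a trihedral cone, and $\ell$ passes through its apex when $\varrho=0$. The union $U$ of the balls $B_\theta$ is a convex cone with the same apex. We claim that $Z$ meets $U$. This is clear if $Z$ contains the apex.

Otherwise, project from the apex onto a triangular cross section. The image of $U$ contains a triangle with one vertex in the relative interior of each side. Removing this inscribed triangle leaves three components, each of which misses one side. The image of $Z$ is connected and meets all three sides, so it meets the inscribed triangle. This proves the claim.

So $Z$ meets some $B_\theta$, and

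$$|\theta-t'|\le\varrho(\theta)\le4\Delta+|\theta-t'|/8 .$$

Thus $|\theta-t'|<5\Delta$, which gives $\theta\in I$ and $\theta<t-6\Delta$. By (5), $\sigma(\theta)<-\varrho(\theta)$, so $B_\theta$ is disjoint from $K$. This contradiction proves the first assertion.

Assign each iteration but the last to a vertex $v$ given by that assertion. For any $d>0$, those assigned to $v$ with $d\le|t-cv|\le2d$ have $\Delta\ge d/16$, so there are $O(1)$ of them. Since $\Delta\ge\delta_0/2$, there are also $O(1)$ with $|t-cv|\le\delta_0$. Sum over $d=\delta_0,2\delta_0,4\delta_0,\dots$, and over the at most $2m-4$ vertices. $\square$

**Discussion 2:** No constant can replace 16 in dimension four. There the example in Theorem 7 has $\Omega(m^2)$ centers with nearly equally spaced objective values, but only $3m-10$ vertices. So some center is $\Omega(m)$ times its own decrease away from every vertex value.

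**Note:** The lower bounds concern exact centering, chosen starting points, and the descent steps named in each theorem. In particular, Theorem 7 does not cover (E2). The bounds are in terms of $m$ and $n$; we have not estimated the encoding length of the examples. We do not know whether the logarithm in Theorem 8 can be removed.
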